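# When the Glasses Determine the Odds: Maximum Entropy Without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

On a continuous space, Maximum Entropy (MaxEnt) needs a reference measure. We ask when consistency alone supplies one. We consider procedures that receive only a constraint $E[\phi]=t$, where the range of $\phi$ is a piece of a smooth manifold, and return a distribution with positive density on that range. Affine invariance, consistency under conditioning and a weak independence condition force such a procedure to be MaxEnt. Adding continuity, we determine all such procedures on the class of nondegenerate ('stable'), possibly disconnected, ranges. On finite ranges the measure must be uniform, and on curves it must be affine arclength. For connected, everywhere stable ranges of generic type, we list exactly the dimensions in which the answer is always unique. The list includes every case with at most five constraints. For the cross moments of two random vectors of different dimensions, both at least two, no such procedure exists.

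## 1 INTRODUCTION

Grünwald (2000) showed that MaxEnt is the worst-case optimal strategy in a gambling game whose odds are set by a measure $M$, and traced Bertrand's paradox to the arbitrariness of these odds. For finite sample spaces he proposed a remedy: read the odds off the 'glasses' $\phi$ through which the domain is observed, by making $M$ uniform on the range of $\phi$. This leaves two questions. Why these odds rather than others? And what takes their place on continuous spaces, where Bertrand's paradox originated and 'uniform' has no evident meaning? The classical justification of continuous MaxEnt (Shore & Johnson, 1980) does not help, since it takes $M$ as an input.

We derive both the entropy and the measure from four consistency requirements, assuming that the range of $\phi$ is a nondegenerate piece of a manifold and that inferred distributions have positive densities. We assume no prior, metric or symmetry group on the sample space, and we do not assume that anything is being maximized. Three of the requirements force MaxEnt relative to some measure (Theorem 1). With the fourth, we find all measures that can occur (Theorem 2). Grünwald's rule is the only possible one on finite ranges, and on curves its place is taken by

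$$|\det(\phi'(x),\ldots,\phi^{(k)}(x))|^{2/(k(k+1))}\,dx. \tag{1}$$

Theorem 3 determines, for ranges of generic type, the dimensions in which no freedom is left. Theorem 4 gives a natural problem for which the requirements are contradictory. The basic measures involved are known in affine geometry (Gressman, 2017). Our contribution is to show that consistent inference leads to them, and to determine how far it does.

Sections 2 and 3 give notation and the first three requirements. Section 4 derives MaxEnt, and Sections 5 and 6 derive the measure. Section 7 sorts problems into forced, underdetermined and overdetermined ones.

## 2 PRELIMINARIES

Let $\phi:\Omega\to\mathbf R^k$ have range $\Omega_\phi$. All that Agent knows about the true distribution $P^*$ is

$$E_{P^*}[\phi(X)]=t. \tag{2}$$

A *patch* of dimension $d$ is a nonempty, relatively compact, open subset $\Sigma$ of a smooth embedded $d$-dimensional submanifold of $\mathbf R^k$. It need not be connected. Patches of dimension $0$ are finite sets. A patch is *spanning* if it lies in no affine hyperplane. Two patches are *separated* if their closures are disjoint. A finite measure on $\Sigma$ is *regular* if it has the same null sets as $d$-dimensional volume (counting measure if $d=0$). A value $t$ is *admissible* if it lies in the relative interior of the convex hull of $\Sigma$. The mean of a regular distribution is always admissible.

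*Affine maps* $a:\mathbf R^k\to\mathbf R^k$ are always invertible. We write $\det a$ for the determinant of the linear part and $a_*M$ for the image of a measure. A *tilt* of $M$ is a measure $e^vM$, where $v:\mathbf R^k\to\mathbf R$ is an affine function.

If $M$ is regular and $t$ is admissible, exactly one tilt $e^vM$ is a distribution with mean $t$ (Barndorff-Nielsen, 1978, Chapter 9). This is the *MaxEnt distribution relative to $M$*. Its expected logarithmic loss relative to $M$ equals $-v(t)$ under every $P^*$ satisfying (2). By the information inequality it is therefore the minimax strategy in Grünwald's game. Two regular measures give the same MaxEnt distribution iff they are tilts of each other.

## 3 INFERENCE WITHOUT A MEASURE

**Example 1** Agent knows the mean resistance and the mean conductance of a batch of resistors, so $\phi(x)=(x,1/x)$. A measure uniform in resistance gives densities proportional to $e^{\alpha x+\beta/x}$. A measure uniform in conductance gives $x^{-2}e^{\alpha x+\beta/x}$. Euclidean arclength on the hyperbola $\Omega_\phi$ gives a third answer, which changes if ohms are replaced by kilo-ohms. Formula (1) gives $x^{-1}e^{\alpha x+\beta/x}$ in every representation.

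Following Grünwald, we only ask for guesses about random variables determined by $\phi$. We want these guesses to survive every change of sample space after which (2) can still be expressed. Replacing $\Omega$ by $\Omega_\phi$ is such a change, so a procedure can use nothing except $\Sigma=\Omega_\phi$ and $t$.

**Definition 1** *A* domain *is a class of patches that contains the bounded open intervals and is closed under affine maps, passage to nonempty open subsets, and products with bounded open intervals. A* procedure *assigns to each $\Sigma$ in its domain and each admissible $t$ a regular distribution $P_{\Sigma,t}$ on $\Sigma$ with mean $t$.*

**A1 (Invariance)** $P_{a\Sigma,\,at}=a_*P_{\Sigma,t}$ for every affine map $a$.

**A2 (Conditioning)** If $U\subseteq\Sigma$ is open and nonempty, and $t'$ is the mean of $P_{\Sigma,t}(\cdot\mid U)$, then $P_{\Sigma,t}(\cdot\mid U)=P_{U,t'}$.

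**A3 (Independence)** $P_{\Sigma\times J,(t,s)}=P_{\Sigma,t}\times P_{J,s}$ for every bounded open interval $J$.

The reason for A1 is that $E[\phi]=t$ and $E[a\phi]=at$ are the same constraint. A2 says that an agent who lives inside $U$, and is told our conditional mean, recovers our conditional distribution. A3 says that one further real quantity, with its own range and its own mean, is treated as independent of the rest. A continuity requirement A4 will be added in Section 5.

## 4 WHY ENTROPY

**Theorem 1** *Let a procedure satisfy A1–A3. For each $\Sigma$ in its domain there is a regular measure $M$, not depending on $t$, such that every $P_{\Sigma,t}$ is the MaxEnt distribution relative to $M$.*

**Proof.** Let $\mathcal E(\Sigma)$ be the set of all $P_{\Sigma,t}$. Take a linear function $\ell$ and intervals $J',J$ with $J'+\ell(\Sigma)\subseteq J$. The shear $(z,y)\mapsto(z,y+\ell(z))$ maps $\Sigma\times J'$ onto an open subset of $\Sigma\times J$.

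Let $P\in\mathcal E(\Sigma)$ and let $p$ be the density of a member of $\mathcal E(J)$. Form their product (A3), condition on the sheared set (A2) and undo the shear (A1). Up to normalization, we obtain

$$p(y+\ell(z))\,P(dz)\,dy\in\mathcal E(\Sigma\times J'). \tag{3}$$

By A3, this measure is the product of a member of $\mathcal E(\Sigma)$ and a member of $\mathcal E(J')$.

First let $J$ be symmetric about $0$, $\Sigma=J'=J/2$ and $\ell(z)=z$. Then $p(y+z)=f_1(z)f_2(y)$ almost everywhere, with $f_1,f_2$ positive and integrable. Integrating against a smooth bump in either variable shows that $f_1$ and $f_2$ have smooth positive versions. Their product is a function of $y+z$, so $f_1'/f_1=f_2'/f_2$ is a constant $\lambda$. Thus $p(y)\propto e^{\lambda y}$. Every $\lambda$ occurs, because every mean in $J$ does.

Now let $\Sigma$ and $\ell$ be arbitrary, $J$ large and symmetric, and $p(y)\propto e^y$. Then (3) shows that $e^\ell P$, normalized, lies in $\mathcal E(\Sigma)$. These tilts realize every admissible mean, and $\mathcal E(\Sigma)$ has one member for each mean. So they exhaust $\mathcal E(\Sigma)$, and we can take $M=P$. ∎

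Write $\mathcal M(\Sigma)$ for the class of all tilts of this measure. By A1 and A2,

$$a_*\mathcal M(\Sigma)=\mathcal M(a\Sigma),\qquad \mathcal M(\Sigma)|_U=\mathcal M(U). \tag{4}$$

If $U$ is spanning, each member of $\mathcal M(U)$ has exactly one extension in $\mathcal M(\Sigma)$.

**Unbounded ranges** Suppose a submanifold lies in no hyperplane and all its nonempty relatively compact open subsets belong to the domain. Extending along an exhaustion gives a locally finite measure $M$ on it, unique up to a tilt. Any answer for the whole manifold that respects A2 is a tilt of $M$. Our results apply to unbounded ranges in this sense.

## 5 THE MEASURE IN THE GLASSES

We first make 'nondegenerate' precise. Let $d\ge1$. Let $H_j$ be the space of homogeneous polynomials of degree $j$ on $\mathbf R^d$. We use the inner product in which the monomials $z^\beta$ are orthogonal with squared norm $\beta!$. It is invariant under orthogonal substitutions, and its Hermitian extension is invariant under unitary ones. Exterior powers carry the induced norm.

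A *type* is a sequence $r=(r_1,\ldots,r_m)$ of positive integers with $r_1=d$ and $\sum_j r_j=k$. Put $Q=\sum_j jr_j$, and call $\sigma=Q/d$ the *slope*. A patch *has type $r$* if, for every chart $\psi$, at every point and for every $j\le m$,

$$\operatorname{rank}\{\partial^\beta\psi:1\le|\beta|\le j\}\le r_1+\cdots+r_j. \tag{5}$$

The *generic type* for $(d,k)$ is the one with $r_j=\dim H_j$ for $j<m$ and $r_m\le\dim H_m$. Every $d$-dimensional patch in $\mathbf R^k$ satisfies (5) for this type.

Let $T_i\in H_1\oplus\cdots\oplus H_m$ be the Taylor polynomial of $z\mapsto\psi_i(x+z)-\psi_i(x)$. Define $w(x)$ to be the component of $T_1\wedge\cdots\wedge T_k$ in

$$E_r=\Lambda^{r_1}H_1\otimes\cdots\otimes\Lambda^{r_m}H_m.$$

By (5), a nonzero component of this wedge has at most $r_1+\cdots+r_j$ factors of degree $\le j$. So all components other than $w(x)$ have total degree above $Q$. A change of chart with derivative $A$ acts on Taylor polynomials by the substitution $z\mapsto Az$, plus terms that raise the degree. Hence it replaces $w$ by the substituted tensor $w\circ A$. An affine map $a$ of $\mathbf R^k$ multiplies $w$ by $\det a$.

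Following Gressman (2017), put

$$N(w)=\inf\{|w\circ A|:\ A\text{ real},\ |\det A|=1\}.$$

Then $N(cw)=|c|N(w)$ and $N(w\circ A)=|\det A|^{\sigma}N(w)$. So the measure $N(w(x))^{1/\sigma}dx$ does not depend on the chart.

**Definition 2** *A tensor $w$ is* stable *if $N(w)>0$, and a point is stable if its tensor is. A patch of type $r$ is* stable *if almost all its points are. Finite sets also count as stable patches.*

In invariant theory such tensors are called semistable. At a stable point (5) holds with equality. Hence a stable patch of positive dimension is stable for only one type, and all its nonempty open subsets are spanning. For a curve, $w$ is a constant multiple of the determinant in (1). Theorem 3 will show that almost every small perturbation of any patch is stable.

**Lemma 1** *$N$ is continuous.*

**Proof.** Call a complex tensor $u$ *critical* if $A\mapsto|u\circ A|^2$ has zero derivative at the identity of $SL_d(\mathbf C)$. A critical tensor has minimal norm in its orbit, and that orbit is closed (Kempf & Ness, 1979). Distinct closed orbits are separated by invariant polynomials (Popov & Vinberg, 1994). So two critical tensors on which all invariant polynomials agree have the same norm.

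For real $w$, let $u(w)$ be a shortest tensor in the closure of its $SL_d(\mathbf R)$-orbit. It has norm $N(w)$ and the same invariants as $w$. It is critical: the derivative vanishes in real directions by minimality, and in imaginary directions because $u(w)$ is real. If $w_n\to w$, the $u(w_n)$ are bounded. Every limit point is critical and has the invariants of $w$, so its norm is $N(w)$. ∎

A *model* is a polynomial map $p:\mathbf R^d\to\mathbf R^k$ whose components are linearly independent, are homogeneous of positive degree, include a basis of $H_1$, and together with $1$ span a translation invariant space. An example is $(z,z^2,\ldots,z^k)$.

For a model, $p(z+y)=a_y\,p(z)$ for an affine map $a_y$ of determinant $1$. If $r_j$ components have degree $j$, the image of $p$ therefore has type $r$ and constant tensor $w(p)=p_1\wedge\cdots\wedge p_k$. Also $p(hz)=\delta_h\,p(z)$, where $\delta_h$ is diagonal and $\det\delta_h=h^Q$.

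Let $\mathcal W_r$ consist of $0$ and the tensors of all models of type $r$. Such a tensor determines the span of the components of each degree, and translation invariance is a closed condition on these subspaces. So $\mathcal W_r$ is a closed cone, and convergent tensors with nonzero limit can be represented by convergent models.

**Lemma 2** *Let $\psi$ be a chart of a patch of type $r$, with $w(x)\ne0$. There are a model $p$ with $w(p)=\pm w(x)$ and a linear map $b$ with $|\det b|=1$ such that, as $h\to0$,*

$$\psi_h(z):=\delta_h^{-1}b\,(\psi(x+hz)-\psi(x))\to p(z)$$

*with all derivatives, uniformly on compact sets. In particular $w(x)\in\mathcal W_r$.*

**Proof.** Equality holds in (5) at $x$. By elimination, choose $b$ so that the components of $b(\psi(x+z)-\psi(x))$ have linearly independent lowest-order terms $p_i$, with $r_j$ of them of degree $j$. Convergence is then Taylor's theorem.

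It remains to check translation invariance. The limit $p$ satisfies (5) everywhere. Let $V_j$ be spanned by $1$ and the $p_i$ of degree $\le j$. The degree-$j$ Taylor polynomials at a point $y$ of the members of $V_m$ form a space containing $V_j$. By (5) this space equals $V_j$. If $p_i$ has degree $j+1$, its Taylor polynomial is $p_i-p_i(\cdot-y)$. Hence $p_i(\cdot-y)\in V_m$. ∎

A *shape function* of type $r$ is a continuous real function $g$ on the stable tensors of $\mathcal W_r$ such that $g(c\,w\circ A)=g(w)$ for all $c\ne0$ and all invertible $A$. Given $g$, define on each stable patch of type $r$ the measure

$$M^g_\Sigma=e^{g(w(x))}\,N(w(x))^{1/\sigma}\,dx, \tag{6}$$

with density $0$ at unstable points.

Every value of $g$ is taken on the compact set $\{u\in\mathcal W_r:|u|=N(u)=1\}$, namely at $u(w)/N(w)$. So $g$ is bounded, the density in (6) is a continuous function of $w\in\mathcal W_r$, and $M^g_\Sigma$ is regular. Moreover,

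$$M^g_{a\Sigma}=|\det a|^{1/\sigma}a_*M^g_\Sigma. \tag{7}$$

Our last requirement says that a slight distortion of nondegenerate glasses has a slight effect.

**A4 (Continuity)** Let $\Sigma$ be a stable patch of positive dimension. Let $f_n$ be smooth maps from its surrounding manifold to $\mathbf R^k$ that converge to the inclusion with all derivatives, uniformly on compact sets. If the $f_n(\Sigma)$ are stable patches of the same type as $\Sigma$, then $P_{f_n(\Sigma),t}\to P_{\Sigma,t}$ weakly for every $t$ admissible for $\Sigma$.

Such a $t$ is admissible for $f_n(\Sigma)$ when $n$ is large. We call a procedure *consistent* if it satisfies A1–A4. Let $\mathcal D$ be the domain of all affine images of nonempty open subsets of finite products of stable patches.

**Theorem 2**

*(a) Let a consistent procedure have a domain containing all stable patches. On finite sets it is MaxEnt relative to counting measure. For each type $r$ there is a shape function $g_r$, unique up to an additive constant, such that on every stable patch of type $r$ the procedure is MaxEnt relative to $M^{g_r}_\Sigma$.*

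*(b) Every family $(g_r)$ of shape functions arises in this way from a consistent procedure on $\mathcal D$.*

*(c) If all $g_r=0$, this procedure can be chosen so that $P_{\Sigma\times\Sigma',(t,t')}=P_{\Sigma,t}\times P_{\Sigma',t'}$ for all $\Sigma,\Sigma'\in\mathcal D$.*

If $r_j=\dim H_j$ for all $j\le m$, then $E_r$ is a line and shape functions are constant. This gives:

**Corollary 1** *Let $k+1=\binom{d+m}{m}$. On stable $d$-dimensional patches of generic type in $\mathbf R^k$, every consistent procedure on $\mathcal D$ is MaxEnt relative to*

$$\big|\det(\partial^\beta\psi)_{1\le|\beta|\le m}\big|^{1/\binom{d+m}{d+1}}\,dx.$$

*For $d=1$ this covers all stable curves and gives (1).*

## 6 PROOF OF THEOREM 2

### 6.1 NO OTHER ODDS ARE POSSIBLE

A procedure reveals its measure only up to a tilt. The following lemma removes this ambiguity.

**Lemma 3** *Let $V$ be a space of polynomials that contains the constants and the homogeneous parts of its members. Let $G$ be a group of affine maps that preserves $V$ and contains $D:z\mapsto2z$. Suppose that $c_a\in V$ satisfy $c_{ab}=c_a\circ b+c_b$ for $a,b\in G$. Then there is $u\in V$ such that $c_a+u\circ a-u$ is constant for every linear $a\in G$ and zero for every translation $a\in G$.*

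**Proof.** Adding $u\circ a-u$ preserves the identity for $c_{ab}$. The map $u\mapsto u\circ D-u$ multiplies the part of degree $j$ by $2^j-1$, so we can arrange that $c_D$ is constant.

For linear $a$, the relation $aD=Da$ gives $c_a\circ D=c_a$, so $c_a$ is constant. For the translation $\tau$ by $y$, the relation $D\tau=\tau^2D$ gives

$$c_\tau(z)=c_\tau(2z+y)+c_\tau(2z).$$

If $c_\tau\ne0$ had degree $n$, its leading part would equal $2^{n+1}$ times itself. So $c_\tau=0$. ∎

We now prove (a). Let $\mathcal A$ be the class of stable patches of type $r$, or the class of nonempty finite subsets of $\mathbf R^k$. We may assume it is nonempty. It has spanning members. It is closed under affine maps, nonempty open subsets and unions of separated members.

**Step 1: one system of odds for all patches.** A *system* is a choice of $M_\Sigma\in\mathcal M(\Sigma)$ for all $\Sigma\in\mathcal A$ such that $M_U=M_\Sigma|_U$ for open $U\subseteq\Sigma$. We show that a system exists and is unique up to one common tilt.

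Let $R\in\mathcal A$ be spanning and separated from $\Sigma$. Each $\mu\in\mathcal M(R)$ has a unique extension in $\mathcal M(R\cup\Sigma)$. Write $\mu^\Sigma$ for the restriction of that extension to $\Sigma$. If $R'$ is also spanning and $R,R',\Sigma$ are pairwise separated, extending to the triple union shows that

$$(\mu^{R'})^\Sigma=\mu^\Sigma. \tag{8}$$

Fix a spanning $R_0$ and $\mu_0\in\mathcal M(R_0)$. Given $\Sigma$, choose a spanning $R$ separated from both $R_0$ and $\Sigma$, and put $M_\Sigma=(\mu_0^R)^\Sigma$. By (8), two separated choices of $R$ give the same result. Any two choices are separated from a third, so $M_\Sigma$ is well defined. The same $R$ serves for all open subsets of $\Sigma$, so we have a system. Every system arises in this way from $\mu_0=M_{R_0}$, which proves uniqueness.

**Step 2: affine maps only rescale the odds.** By (4), for each affine map $a$ the measures $(a^{-1})_*M_{a\Sigma}$ form a system. So they equal $e^{c_a}M_\Sigma$ for a single affine function $c_a$, and $c_{ab}=c_a\circ b+c_b$. Tilting the system by $e^u$ adds $u\circ a-u$ to $c_a$.

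By Lemma 3 we may therefore assume that $a\mapsto c_a$ is a homomorphism into $\mathbf R$ that vanishes on translations. It also vanishes on commutators and on reflections, so it depends only on $|\det a|$. Thus

$$M_{a\Sigma}=\chi(|\det a|)\,a_*M_\Sigma,\qquad\chi(1)=1. \tag{9}$$

For finite sets, translations show that all points have the same mass, and we are done. From now on $d\ge1$.

**Step 3: the odds are continuous.** Let $\Sigma_n=f_n(\Sigma)$ be as in A4. Take $R\in\mathcal A$ far away and apply A4 to $\Sigma_n\cup R$. For some affine functions $v_n,v$ we get

$$e^{v_n}(M_{\Sigma_n}+M_R)\to e^v(M_\Sigma+M_R)$$

weakly. By separation, $e^{v_n}M_R\to e^vM_R$.

The map $v\mapsto\int(1,z)e^{v(z)}M_R(dz)$ is the gradient of a function with positive definite Hessian, so it is a homeomorphism onto its image. Hence $v_n\to v$, and $M_{\Sigma_n}\to M_\Sigma$ weakly.

**Step 4: models.** Let $p$ be a model of type $r$ with stable tensor. The system defines a locally finite measure on the image of $p$, which we pull back to $\mathbf R^d$. By (9) applied to $a_y$, this measure is translation invariant. So it equals $F(p)\,dz$ for some $F(p)>0$. Applying (9) to $\delta_h$ gives $\chi(h^Q)=h^d$, that is, $\chi(s)=s^{1/\sigma}$.

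Two models with proportional tensors differ by a linear map of $\mathbf R^k$ whose determinant is the ratio of the tensors. So $F$ is a function of $w=w(p)$, and $F(cw)=|c|^{1/\sigma}F(w)$. Since $p\circ A$ parametrizes the same manifold as $p$, we also have $F(w\circ A)=|\det A|F(w)$. By Step 3, $F$ is continuous. Therefore $g_r=\ln(F/N^{1/\sigma})$ is a shape function.

**Step 5: magnification.** Let $x$ be a stable point in a chart $\psi$ of $\Sigma\in\mathcal A$, and let $B$ be the open unit ball of $\mathbf R^d$. In the notation of Lemma 2, $\psi_h(B)$ is the image of $\psi(x+hB)$ under an affine map of absolute determinant $h^{-Q}$. By (9) and Step 3,

$$h^{-d}M_\Sigma(\psi(x+hB))=M_{\psi_h(B)}(\psi_h(B))\to F(w(x))\operatorname{vol}(B).$$

Almost every point is stable and $M_\Sigma$ is regular. By Lebesgue's differentiation theorem, $M_\Sigma=F(w(x))\,dx=M^{g_r}_\Sigma$.

Finally, suppose that two shape functions give the same procedure. Their systems then differ by one common tilt. This tilt is constant on the image of a stable model, which is spanning. So the two functions differ by a constant. This proves (a).

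### 6.2 ALL THESE ODDS ARE POSSIBLE

The difficulty in (b) is that a member of $\mathcal D$ might be presented as part of a product in several ways.

**Lemma 4** *Let $p,p'$ be models in separate variables $z,z'$, with tensors $w,w'$.*

*(i) If their slopes are equal, $N(w\wedge w')=N(w)N(w')$.*

*(ii) If $w\wedge w'$ is stable, their slopes are equal.*

*(iii) If $w$ is stable and has slope above $1$, the quadratic components of $p$, viewed as bilinear forms, have common kernel $0$.*

**Proof.** (i) We have $|w\wedge w'|=|w||w'|$, so block diagonal substitutions give the inequality $\le$.

Any $A$ is a block triangular matrix times an orthogonal one. So we may assume that $A(z,z')=(A_1z+Cz',A_2z')$. Then $(w\wedge w')\circ A$ equals $(w\circ A_1)\wedge(w'\circ A_2)$ plus terms of lower total degree in $z$, which are orthogonal to it. Its norm is therefore at least $N(w)N(w')|\det A|^\sigma$.

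(ii) Multiply $z$ by $h^{d'}$ and $z'$ by $h^{-d}$. This substitution has determinant $1$ and multiplies $w\wedge w'$ by $h^{Qd'-Q'd}$. By stability the exponent vanishes.

(iii) Suppose that $\partial_\xi$ kills the quadratic components, with $\xi\ne0$. The derivatives of order $j-2$ of a component of degree $j\ge2$ lie in their span. So $\partial_\xi$ kills all nonlinear components. After linear changes, $p$ thus splits off one variable with a single linear component. By (ii) its slope is $1$. ∎

By (i), a product of stable patches of equal slope is stable. After merging and reordering factors, every product of stable patches therefore takes the *normal form*

$$\Pi=Z\times\Sigma_0\times\Sigma_1\times\cdots\times\Sigma_s.$$

Here $Z$ is finite, the $\Sigma_i$ are stable with slopes $1=\sigma_0<\sigma_1<\cdots<\sigma_s$, and some factors may be absent. Let $L_i$ be the Euclidean space containing $\Sigma_i$. Note that $\Sigma_0$ is open in $L_0$, and that (6) is a multiple of Lebesgue measure there.

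Given $(g_r)$, let $M_\Pi$ be the product of counting measure on $Z$ and the measures (6) on the other factors.

**Lemma 5** *Let $\Pi,\Pi'$ be in normal form. If an affine map $a$ takes a nonempty open $U\subseteq\Pi$ onto an open $U'\subseteq\Pi'$, then $a_*(M_\Pi|_U)$ is a constant multiple of $M_{\Pi'}|_{U'}$.*

**Proof.** Take $x\in U$ such that $x$ and $ax$ are stable in each factor. Such points are dense. The linear part $b$ of $a$ identifies the tangent spaces at $x$ and $ax$. This gives two decompositions $T=\bigoplus T_i=\bigoplus T'_j$ of one space.

Let $S$ be the graded space of polynomials on $T$ spanned by the lowest-order terms, along $U$, of the affine functions that vanish at $x$. This definition does not refer to a decomposition. For either decomposition, $S$ is the direct sum of the spaces spanned by the models of the factors. By Lemma 4(iii), $T_0=T_0'$ is the common kernel of the quadratic part $S_2$.

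Let $\mathcal Z$ be the set of endomorphisms $e$ of $T/T_0$ such that, for each $q\in S_2$, the bilinear form $q(e\cdot,\cdot)$ is symmetric and again lies in $S_2$. This set is closed under composition. For $e,e'\in\mathcal Z$ and $q\in S_2$,

$$q(ee'\xi,\eta)=q(\xi,ee'\eta)=q(e\xi,e'\eta)=q(e'e\xi,\eta).$$

The common kernel on $T/T_0$ is zero, so $ee'=e'e$. The projections $e_i,e'_j$ $(i,j\ge1)$ of our two decompositions lie in $\mathcal Z$. Hence $T/T_0$ is the direct sum of the images $T_{ij}$ of $e_ie'_j$.

Let $\bar S$ consist of the members of $S$ that are defined on $T/T_0$. Each $f\in\bar S$ satisfies $f=\sum_if\circ e_i=\sum_jf\circ e'_j$, with all summands in $\bar S$. So $\bar S$ splits into models on the $T_{ij}$. If $T_{ij}\neq0$, Lemma 4(ii) shows that its model has slope $\sigma_i$ and also slope $\sigma'_j$. Since the slopes are strictly increasing, we get $s=s'$, $\sigma_i=\sigma_i'$ and $T_i=T'_i$ modulo $T_0$.

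As $x$ varies, the spaces $T_i$ span $L_i$. Therefore $bL_0\subseteq L_0'$ and $bL_i\subseteq L'_i\oplus L'_0$, and similarly for $b^{-1}$. Let $b_i:L_i\to L'_i$ be the diagonal blocks, which are invertible.

On each slice obtained by fixing the $Z$-coordinate, $a$ acts on the factor $i\ge1$ by an affine map with linear part $b_i$. It acts on the factor $0$ by $b_0$, followed by a translation depending on the other coordinates. By (7) and Fubini's theorem, the two measures differ by the factor $\prod_i|\det b_i|^{1/\sigma_i}$, which is the same throughout $U$. ∎

For $\Sigma=aU$, with $U$ open in a normal form $\Pi$, define $P_{\Sigma,t}$ by MaxEnt relative to $a_*(M_\Pi|_U)$. Lemma 5 shows that this is well defined. A1 and A2 hold by construction. A3 holds because an interval merges with $\Sigma_0$, where the measure is Lebesgue.

For A4, recall that the density in (6) is continuous on the closed cone $\mathcal W_r$. So it converges uniformly in charts, and $M_{f_n(\Sigma)}\to M_\Sigma$ weakly. The convex functions

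$$\theta\mapsto\ln\int e^{\theta\cdot(z-t)}M_{f_n(\Sigma)}(dz)$$

then converge pointwise to a strictly convex, coercive function. Their minimizers, which are the MaxEnt parameters, converge as well. This proves (b).

If all $g_r=0$, Lemma 4(i) shows that merging factors does not change the product measure. This proves (c). ∎

## 7 WHEN IS THE ANSWER FORCED?

**Definition 3** *A stable patch is* forced *if all consistent procedures on $\mathcal D$ agree on it, and* underdetermined *otherwise. A submanifold is* overdetermined *if no procedure satisfies A1–A3 on any domain containing its nonempty relatively compact open subsets.*

### 7.1 THE LIST OF DIMENSIONS

**Theorem 3** *Let $1\le d\le k$, and let $(r_1,\ldots,r_m)$ be the generic type. All patches below have dimension $d$ and lie in $\mathbf R^k$.*

*(a) A stable patch of any type is forced iff every shape function is constant on the tensors of its stable points.*

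*(b) For every patch $\Sigma$ and almost every sufficiently small polynomial map $q:\mathbf R^k\to\mathbf R^k$ of degree at most $m$, the patch $(\mathrm{id}+q)(\Sigma)$ is stable of generic type.*

*(c) All connected patches of generic type whose points are all stable are forced iff*

$$k=\binom{d+m}{m}-1,\qquad k=d+1,\qquad k=\frac{d(d+3)}2-1,$$

*or $(d,k)$ is one of $(2,6)$, $(2,8)$, $(3,5)$, $(3,7)$.*

The list contains every pair with $k\le5$.

**Proof.** (a) Sufficiency follows from Theorem 2(a). Conversely, suppose $g(w(x))<c<g(w(y))$. Then $g'=\max(g-c,0)$ is a shape function, and $g'\circ w$ vanishes near $x$ and is positive near $y$. Open subsets are spanning, so $g'\circ w$ is not almost everywhere affine. Hence $M^{g'}_\Sigma$ is not a tilt of $M^0_\Sigma$. By Theorem 2(b), both measures occur.

For the other parts, put $n=\dim H_m$ and $\rho=r_m$. The factors $\Lambda^{r_j}H_j$ with $j<m$ are lines on which $SL_d$ acts trivially, and every $\rho$-dimensional subspace of $H_m$ gives a model. So $\mathcal W_r$ is the cone over the Grassmannian of these subspaces, which has dimension $\rho(n-\rho)$.

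If $0<\rho<n$, then $d,m\ge2$. In that case $\rho(n-\rho)\le d^2-1$ holds exactly when

- $m=2$ and $\rho\in\{1,n-1\}$; or
- $m=2$, $d=3$ and $\rho\in\{2,4\}$; or
- $m=3$, $d=2$ and $\rho\in\{1,3\}$.

Indeed, for $m=2$ we have $2(n-2)\le d^2-1$ only if $d\le3$. For $m\ge3$ and $d\ge3$ we have $n\ge\binom{d+2}3>d^2$. The remaining cases, $d=2$ with $n=m+1$ and $(d,m)=(3,2)$ with $n=6$, are immediate. In the last two lines of the list the inequality is an equality. Together with $\rho=n$, these are the pairs in (c).

We also need a supply of invariants. Let $SL_d(\mathbf C)\times SL_\rho(\mathbf C)$ act on $\rho$-tuples of complex forms of degree $m$. By Rosenlicht's theorem, the transcendence degree of the field of rational invariants is the codimension of a generic orbit. This is at least

$$\rho n-(d^2-1)-(\rho^2-1)=\rho(n-\rho)-(d^2-1)+1. \tag{10}$$

For a connected semisimple group acting on a vector space, every rational invariant is a quotient of polynomial invariants. The $SL_\rho$-invariant polynomials of a tuple are polynomials in its wedge $w$. For these three facts see Popov & Vinberg (1994).

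So the number of algebraically independent homogeneous $SL_d$-invariant polynomials on the cone is at least (10), and they can be taken real. If such an $f$ has positive degree and $f(w)\ne0$, then $w$ is stable, since $|f(w)|\le C\,N(w)^{\deg f}$.

(b) A nonzero invariant $f$ of positive degree always exists. If $\rho=n$, take the coordinate on the line $E_r$. If $m=2$ and $\rho\in\{1,n-1\}$, take the determinant of the quadratic form, or of the dual form annihilating the subspace. In every other case (10) is positive.

Fix $x$ in a chart $\psi$. Since $\psi$ is an immersion, the derivatives of $\psi+q\circ\psi$ at $x$ up to order $m$ take arbitrary values as $q$ varies. So $f(w(x))$ is a nonzero polynomial in the coefficients of $q$. Fubini's theorem gives the claim.

(c) In each listed case, $GL_d(\mathbf C)$ has a dense open orbit on the complex Grassmannian. For $\rho=n$ the Grassmannian is a point. Otherwise the orbit consists of the nondegenerate quadrics, the pencils of conics through four points in general position, or the binary cubics with distinct roots, or of the annihilators of these.

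The real points of this orbit form a dense semialgebraic subset of the real Grassmannian. This set has finitely many connected components, and real orbits are open in it. A shape function therefore takes finitely many values on a dense set, and by continuity finitely many values altogether. It is thus constant along a connected, everywhere stable patch, and (a) applies.

In each unlisted case (10) is at least $2$. Take two algebraically independent invariants and raise them to even powers, to get $f_1,f_2$ of the same degree $\nu$. Then $f_1/N^\nu$ and $f_2/N^\nu$ are shape functions, and $f_1/f_2$ is not constant.

Choose real $\rho$-tuples $s,u$ of forms of degree $m$ such that $f_2(s)\ne0$ and $f_1/f_2$ has nonzero derivative at $s$ in the direction $u$. Choose a tuple $s'$ of forms of degree $m+1$ with $\partial_1s'=u$. Let $\psi$ consist of all monomials of degrees $1,\ldots,m-1$, followed by $s+s'$.

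The image of a small ball about $0$ is connected and everywhere stable. Its tensor at $(y,0,\ldots,0)$ is the wedge of $s+yu$. So one of our two shape functions is not constant on it, and by (a) it is underdetermined. ∎

### 7.2 EXAMPLES

For the graph of a function $f$ of $d$ variables, the inequality of arithmetic and geometric means shows that $N(w)$ is proportional to $|\det\nabla^2f|^{1/d}$. If the graph is connected and the Hessian is nowhere singular, the forced measure is therefore $|\det\nabla^2f|^{1/(d+2)}dx$. This formula and Corollary 1 give the following table, with unbounded ranges understood as in Section 4.

| Glasses $\phi$ | Forced measure | Resulting family |
|---|---|---|
| $x$, for $x>0$ | $dx$ | exponential |
| $x_i$ and $x_ix_j$ $(i\le j)$ | $dx$ | multivariate normal |
| $(x,\ln x)$ | $x^{-2/3}dx$ | gamma |
| $(\ln x,\ln^2x)$ | $dx/x$ | lognormal |
| $(x,1/x,\ln x)$ | $dx/x$ | generalized inverse Gaussian |
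| $(\ln x_1,\ldots,\ln x_n)$ on the simplex | $(\prod_i x_i)^{-n/(n+1)}dx$ | beta, Dirichlet |
| $(X,\ln\det X)$, for $X$ positive definite | a power of $\det X$ times $dX$ | Wishart |
| $x$ on a sphere | surface measure | von Mises–Fisher |

Textbook derivations of these families start from a preferred coordinate or measure. Here the constraints alone lead to them.

**Example 2 (Bertrand's chord)** What is the probability that a chord of the unit circle is longer than $\sqrt3$?

- If Agent knows only that the midpoint has mean $0$, the range is a disc and the answer is $1/4$.
- If he knows only that the first and the second endpoint each have mean $0$, the range is a torus in $\mathbf R^4$ and the answer is $1/3$.
- If he knows only that the distance to the center has mean $1/2$, the range is an interval and the answer is $1/2$.

Each answer is forced by Theorem 3(c). Bertrand's three answers thus belong to three different pairs of glasses.

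**Example 3 (Bayes' postulate)** Agent must guess the distribution of a coin's bias $\theta\in(0,1)$. He knows only that all numbers of heads in $n$ tosses are equally likely. The binomial probabilities span the polynomials of degree at most $n$, so (1) is proportional to $d\theta$. The uniform distribution on $\theta$ is forced, however Agent parametrizes the coin.

### 7.3 UNSTABLE GLASSES

Without stability, answers need not be robust. Consider $\phi=(x,y,x^2+\epsilon f(y))$ on the unit square, with $f$ smooth and $f''>0$. For every $\epsilon>0$ the forced measure is $f''(y)^{1/4}dx\,dy$. As $\epsilon\to0$, the limit of the glasses does not depend on $f$, but the limit of the answers does. So A4 cannot be demanded at all patches.

Some unstable problems still leave no choice.

**Proposition 1** *Let $p$ be any model. If a procedure satisfying A1–A3 is defined on the images under $p$ of all nonempty bounded open sets, then on these it is MaxEnt relative to Lebesgue measure on $\mathbf R^d$.*

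**Proof.** Pull back the measure of Section 4 to $\mathbf R^d$. Translations and $z\mapsto2z$ are induced by affine maps of $\mathbf R^k$. By (4) they multiply this measure by $e^{c_a}$, with $c_a$ in the span of $1$ and the $p_i$. By Lemma 3, some tilt of the measure is translation invariant. ∎

Other problems have no answer at all. Let $Y\in\mathbf R^{n_1}$ and $Y'\in\mathbf R^{n_2}$ be nonzero random vectors, and let Agent know the cross moments $E[Y_iY'_j]$. The range is the manifold of $n_1\times n_2$ matrices of rank one.

**Theorem 4** *If $n_1,n_2\ge2$ and $n_1\ne n_2$, this manifold is overdetermined.*

**Proof.** Suppose a procedure exists, and let $M$ be the measure of Section 4. The manifold is preserved by $z\mapsto2z$ and by the maps $z\mapsto AzB^T$ with $(A,B)\in G=SL_{n_1}(\mathbf R)\times SL_{n_2}(\mathbf R)$.

By (4) and Lemma 3, after a tilt each of these maps multiplies $M$ by a constant. Since $G$ equals its commutator subgroup, $M$ is $G$-invariant. Since $G$ acts transitively, averaging over $G$ with a smooth compactly supported weight shows that $M$ has a smooth positive density. So an element of $G$ that fixes a point has Jacobian $\pm1$ there.

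Take $A=\operatorname{diag}(2,\frac12,1,\ldots,1)$ and $B=\operatorname{diag}(\frac12,2,1,\ldots,1)$. This pair fixes the matrix whose only nonzero entry is a $1$ in position $(1,1)$. The tangent space there consists of the matrices supported on the first row and column. The rest of the column contributes $2^{-n_1}$ to the Jacobian, and the rest of the row contributes $2^{n_2}$. The Jacobian is $2^{n_2-n_1}\neq1$, a contradiction. ∎

## 8 FINAL REMARKS

**The price** If the odds come from the glasses, new glasses can change a guess even when they confirm it. On $(1,2)$, the constraint $E[X]=3/2$ gives the uniform distribution. Adding $E[1/X]=\ln2$, which that distribution satisfies, gives a tilt of $dx/x$ instead. By Corollary 1, no consistent procedure on $\mathcal D$ avoids this. An Agent who has a measure from physical knowledge should of course use it.

Our proof of Theorem 2(a) also uses that procedures are defined on disconnected ranges. In the dimensions not listed in Theorem 3, we do not know whether some further natural requirement singles out $g=0$.

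**Related Work** Shore & Johnson (1980) characterize minimum relative entropy for a given prior. A2 and A3 are modeled on their subset and system independence. Paris & Vencovská (1990) and Csiszár (1991) treat finite spaces. Trésor, van de Laar & de Vries (2026) treat general measurable spaces and leave the reference measure free, unless invariance under relabeling is added to make it uniform. Halpern & Koller (2004) prove impossibility results for a notion of representation independence that, unlike ours, also covers queries not determined by $\phi$.

Jaynes (1968, 1973) selects a measure by means of a transformation group. Tojo & Yoshino (2018) construct several families in our table from a group representation, and Leinster & Roff (2019) obtain a uniform measure from a metric. Proposition 1 and Theorem 4 are group arguments in the spirit of Jaynes. Theorem 2 applies to ranges that have no symmetries at all.

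The shear in Theorem 1 is a version of the heat bath argument of statistical mechanics. Sandomirskiy & Tamuz (2023) characterize the tilting of a given distribution by an independence axiom.

Affine arclength and affine surface area are classical. Ludwig & Reitzner (1999) characterize the latter among valuations on convex bodies. For the generic type, $M^0$ is, up to normalization, the measure of Gressman (2017). He shows that it dominates, up to a constant factor, every measure satisfying Oberlin's curvature condition at the critical exponent. He also shows that it is nontrivial in all dimensions, which is the main ingredient of Theorem 3(b). His proof of domination uses a differentiation argument related to Step 5. The translation invariance in Lemma 2 is Cartan's prolongation property of fundamental forms, and the commuting projections in Lemma 5 are a standard device for decomposing forms.
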